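# Finite Concurrent Parity Games Can Be Played Near-Optimally State by State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategy templates are useful because they can be followed at each state separately. So far, this has rested on the existence of memoryless winning strategies. Concurrent games can require infinite memory, and we show that the states need not share any of it. In every finite concurrent stochastic game with a parity or Rabin objective, and for every ε > 0, Player 1 has an ε-optimal strategy whose mixed action at a state depends only on how often each edge leaving *that state* has been taken. Such strategies also suffice for almost-sure winning. They are given by an explicit formula from a finite template that does not depend on ε. We determine exactly which Muller conditions have this property: those for which memoryless randomized strategies suffice for almost-sure winning in turn-based stochastic games. The correspondence fails for mean payoff. In a four-state game of value 1/2, no strategy that uses only the history of the current state guarantees more than 0.

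## 1 Introduction

Games on finite graphs model a controller that must meet a temporal specification in an uncooperative environment. In *turn-based* games the players move one at a time. In *concurrent* games [21, 11] they choose their actions simultaneously, as the components of a synchronous system do.

*Permissive strategy templates* describe large sets of winning strategies by constraints that can be met at each state separately. They have been developed for turn-based parity games [3], for turn-based stochastic parity games [20, 4], and for turn-based energy and mean-payoff games [2]. Anand et al. [1] brought them to concurrent games with almost-sure safety, Büchi and co-Büchi objectives. They also proposed using templates to embed one matrix game per state in a long-term game, and left this for future work.

In all these settings memoryless strategies suffice, so the states have nothing to tell each other. Concurrent games in general are different. Infinite memory is needed for near-optimal play with Büchi objectives and for almost-sure winning with parity objectives [11].

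The general constructions that we know keep this memory globally. Those for parity objectives follow nested fixed points and tighten error bounds as the whole play progresses [11, 9, 13]. For Büchi objectives, Kiefer et al. [15] need only a global clock and one global bit. Bordais, Bouyer and Le Roux [6] do solve concurrent parity games state by state, but only when every local interaction is of a kind that admits memoryless optimal play.

**Contribution.** Place a separate agent at each state, and let it see only where the play went after earlier visits to that state. We call the resulting strategies *local*. For finite concurrent stochastic games we prove the following.

(i) *Locality.* For parity and Rabin objectives, local strategies achieve the value up to any ε > 0, and they win almost surely wherever that is possible. Each agent only counts its own outgoing edges. This is a concurrent counterpart of memoryless determinacy, with no restriction on the local interactions.

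(ii) *Exact range.* We characterize the Muller conditions for which local strategies always suffice. They include all conjunctions of Büchi and co-Büchi conditions, but not all conjunctions of two parity conditions. For an arbitrary ω-regular objective, it is enough to share the state of a deterministic Rabin automaton.

(iii) *Failure for mean payoff.* Mean payoff admits memoryless optimal strategies in turn-based stochastic games [16]. Nevertheless, local strategies can be worthless in a concurrent mean-payoff game.

Several ingredients come from earlier work. Ranking actions by orders of magnitude goes back to [12], and the analysis by value classes to [8]. Our soundness argument is a version, with a risk budget, of arguments in [6, 4]. Halving weights is the idea of the weighted majority algorithm [17]. The class of conditions in (ii) is the one that Horn [14] found for turn-based games. Our results are structural: we claim no complexity bounds and report no implementation.

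## 2 Preliminaries

**Concurrent Games.** We write $\mathcal D(A)$ for the distributions on a finite set $A$. A game graph $G=(V,\Gamma_1,\Gamma_2,\delta)$ has a finite set $V$ of states, finite nonempty action sets $\Gamma_1(v)$ and $\Gamma_2(v)$, and transition probabilities $\delta(v,a,b)\in\mathcal D(V)$. We extend $\delta$ linearly to mixed actions. The graphs of [1] are those with deterministic transitions.

For a play $\rho=\rho_0\rho_1\ldots$, let $\inf(\rho)$ be the set of states visited infinitely often. Let $J_v(\rho)$ be the set of states $u$ such that $\rho$ moves from $v$ to $u$ infinitely often. We write $b_t$ for the action of Player 2 in round $t$.

**Strategies.** As in [1], a strategy maps each finite sequence of states to a mixed action at its last state. We write $\sigma$ and $\tau$ for strategies of Players 1 and 2.

The *view* of a history ending in $v$ is the sequence of states that directly followed the earlier visits to $v$. A strategy is *local* if its choice depends only on $v$ and the view. It is a *counting strategy* if its choice depends only on $v$ and on the number $n_u$ of occurrences of each state $u$ in the view. A local strategy has no access to a global clock.

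**Winning Conditions.** Each state carries a possibly empty set $\mathrm{col}(v)$ of colours from a finite set $C$. A *Muller condition* is a family $F\subseteq 2^C$. A set $U\subseteq V$ is *winning* if $\bigcup_{v\in U}\mathrm{col}(v)\in F$, and a play $\rho$ is winning if $\inf(\rho)$ is. We assume $F\ne\emptyset$, since otherwise all values are 0.

A *Rabin condition* is given by pairs of colour sets. It consists of the sets that, for some pair, miss the first component and meet the second. Parity conditions and their complements are Rabin conditions.

**Definition 1.** A Muller condition $F$ is *quasi-Rabin* if there are no sets $X,Y,Z\subseteq C$ with
$$Z\subseteq X,\qquad X,Y\notin F,\qquad Z,\ X\cup Y\in F .$$

Rabin conditions are quasi-Rabin, because their losing sets are closed under union.

**Values.** Let $\mathrm{val}(v)=\sup_\sigma\inf_\tau\Pr_v^{\sigma,\tau}(\text{win})$. The supremum and infimum can be exchanged [18]. A strategy is *ε-optimal from $v$* if it wins with probability at least $\mathrm{val}(v)-\varepsilon$ against every $\tau$.

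**Known Results.** We use the following facts.

- **(K1)** In a finite turn-based stochastic parity game, both players have pure memoryless strategies that are optimal from every vertex [10].
- **(K2)** Suppose Player 1 wins a finite turn-based stochastic game with a quasi-Rabin condition almost surely from every vertex. Then one memoryless randomized strategy does so ([14, Theorem 4.2]; see Appendix A.1). For a Rabin condition it can be chosen pure [7].
- **(K3)** Let $(\mathcal F_t)$ be a filtration and $A_t\in\mathcal F_{t+1}$. Almost surely, infinitely many $A_t$ occur if and only if $\sum_t\Pr(A_t\mid\mathcal F_t)=\infty$ [22, §12.15].

## 3 Overview and Problem Statement

**A Motivating Example.** A robot at a junction $v$ may *wait* or *cross*, while a vehicle may *idle* or *pass*. The next state is as follows.

| | idle | pass |
|---|---|---|
| wait | $v$ | $g$ |
| cross | $g$ | crash |

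The goal $g$ leads back to $v$, and a crash is permanent. The robot wants to visit $g$ infinitely often. This is the simplified Bad Match. Its value is 1, but finite-memory strategies guarantee only 0, as do strategies that use just a clock [15, Section 4].

A counting strategy succeeds. For a small $\kappa>0$, cross with odds $\kappa2^{-n_g}$. Each pass that causes no crash increases $n_g$, so the total risk is at most $2\kappa$. While the play stays in $v$ the odds do not change, so it eventually leaves.

**The Problem.** In a large game, many states run such counters. The opponent can drive one of them up while keeping another low, and neither agent can observe the other's counter. An agent also does not see which colours occur between its visits. We ask when this loss of coordination is harmless.

**Theorem 1.** *For a Muller condition $F$, the following are equivalent.*

*(a) $F$ is quasi-Rabin.*

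*(b) In every finite concurrent stochastic game with condition $F$, and for every $\varepsilon>0$, Player 1 has a counting strategy that is ε-optimal from every state.*

*(c) In every such game, for every $\varepsilon>0$ and every state, Player 1 has a local strategy that is ε-optimal from that state.*

*If these hold, then in every such game she also has a counting strategy that wins almost surely from every state from which some strategy does.*

For parity conditions, the theorem applies to both players.

The proof assigns to every state a task in a repeated matrix game. Section 4 constructs the tasks and shows that fulfilling all of them guarantees the value, up to the risk that they allow. Section 5 shows that each agent can fulfil its task whatever the others do. Section 6 gives the converse. Formal proofs are in Appendix A.

## 4 Computing Staircase Templates

**Template Formalization.** Fix a vector $z:V\to[0,1]$. The *drift* of a mixed action $x$ against an action $b$ at $v$ is
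$$d_v(x,b)=\sum_u\delta(v,x,b)(u)\,z(u)-z(v).$$
It is affine in $x$ and lies in $[-1,1]$.

**Definition 2.** A *staircase* at $v$ is a tuple $s=(x_1,\dots,x_k;\ell)$ with *steps* $x_i\in\mathcal D(\Gamma_1(v))$ and a map $\ell:\Gamma_2(v)\to\{1,\dots,k\}$. It is *safe* if $d_v(x_i,b)\ge0$ whenever $i\le\ell(b)$. Put
$$\mathrm{Post}_s(j,b)=\bigcup_{i\le j}\operatorname{supp}\delta(v,x_i,b).$$
The *blocks* of $s$ are the sets
$$\mathrm{Post}_s(\ell(b),b)\cup\mathrm{Post}_s(\ell(b),b')\qquad\text{with }\ell(b)\le\ell(b'),$$
where $b=b'$ is allowed.

Later steps will be played less often than earlier ones. If the opponent keeps playing $b$, he may suppress the steps after $\ell(b)$, even in rounds where he plays $b'$. A block lists the successors that then remain.

In the example, $x_1$ is *wait*, $x_2$ is *cross*, $\ell(\text{pass})=1$ and $\ell(\text{idle})=2$. The blocks are $\{g\}$ and $\{g,v\}$.

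**Definition 3.** A *staircase template* $\Lambda=(z,S)$ assigns to each state $v$ a finite nonempty set $S(v)$ of staircases. A set is *admissible at $v$* if it is a union of blocks of staircases in $S(v)$, with at least one block from each of them.

A strategy $\sigma$ *follows $\Lambda$ at $v$ with budget $\beta$* if, for every initial state and every $\tau$:

- **(R)** $\ \mathbb E\Big[\sum_{t:\rho_t=v}\max\{0,-d_v(\sigma(\rho_{\le t}),b_t)\}\Big]\le\beta$;
- **(L)** almost surely, if $v\in\inf(\rho)$ then $J_v(\rho)$ is admissible at $v$.

The risk condition (R) takes the place of the safety templates of [1]. Condition (L) takes the place of live groups and co-live actions. Both refer only to the rounds played at $v$.

**Definition 4.** A *component* is a nonempty set $U\subseteq V$ with nonempty sets $J_v\subseteq U$, for $v\in U$, such that the edges $\{(v,u):u\in J_v\}$ make $U$ strongly connected. A template is *valid* if $U$ is winning for every component in which all $J_v$ are admissible and $z$ is constant and positive on $U$.

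**Template Computation.** Take $z=\mathrm{val}$. For each choice of signs $\varsigma:\Gamma_2(v)\to\{-1,1\}$, consider the polytope
$$Q_\varsigma=\{x\in\mathcal D(\Gamma_1(v)):\ \varsigma(b)\,d_v(x,b)\ge0\text{ for all }b\}.$$
These polytopes cover $\mathcal D(\Gamma_1(v))$. Let $E_v$ be the finite set of all their vertices.

We define a finite turn-based stochastic game $\widehat G$ with condition $F$. A round from a state $v\in V$ has three stages.

1. Player 1 chooses a safe staircase at $v$ whose steps are distinct elements of $E_v$.
2. Player 2 chooses one of its blocks, $R$.
3. If $\mathrm{val}(u)=\mathrm{val}(v)>0$ for all $u\in R$, the next state is drawn uniformly from $R$. Otherwise the play moves to a sink $\top$.

States keep their colours, intermediate vertices have none, and $\top$ carries a colour set from $F$. The next theorem is the core of the paper.

**Theorem 2.** *For every finite concurrent stochastic Muller game, Player 1 has a move at every state of $\widehat G$, and she wins $\widehat G$ almost surely from every vertex.*

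To prove it, we turn a successful strategy of Player 2 in $\widehat G$ into a response to an arbitrary strategy in $G$. This response holds Player 1 below the value, which is impossible.

By (K2), a quasi-Rabin condition gives Player 1 a memoryless winning strategy in $\widehat G$. Its supports form the template.

**Theorem 3.** *Every finite concurrent stochastic game with a quasi-Rabin condition has a valid template $(\mathrm{val},S)$ whose staircases are all safe. For a Rabin condition, one staircase with at most $|\Gamma_2(v)|$ steps suffices at each state $v$.*

For rational transition probabilities the construction is effective, since the values are definable in the first-order theory of the reals [13].

**Soundness.** The budgets of the individual states add up.

**Theorem 4.** *Let $(z,S)$ be valid, and let $\sigma$ follow it at every state $u$ with finite budget $\beta_u$. Then $\Pr_v^{\sigma,\tau}(\mathrm{win})\ge z(v)-\sum_u\beta_u$ for all $v$ and $\tau$.*

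## 5 Conflict-freeness and Local Strategy Extraction

We call a template *conflict-free* if all its staircases are safe. Such a template can be followed at each state with an arbitrarily small budget.

Fix a state $v$ and $\kappa\in(0,1]$. Recall that $n_u$ counts the moves from $v$ to $u$ so far. For a staircase $s=(x_{s,1},\dots,x_{s,k_s};\ell_s)$ in $S(v)$, define
$$N_{s,j}=\max_{b:\ \ell_s(b)=j}\ \ \min_{u\in\mathrm{Post}_s(j,b)}n_u,\qquad w_{s,1}=1,\qquad w_{s,j+1}=\kappa\,2^{-N_{s,j}}\,w_{s,j}.\tag{1}$$
An empty maximum is 0. The *counting rule* at $v$ plays the mixed action
$$\sum_{s,j}w_{s,j}\,x_{s,j}\Big/\sum_{s,j}w_{s,j}.\tag{2}$$

The agent does not see the opponent's actions. It becomes more cautious beyond step $j$ when it has repeatedly seen *all* the successors in $\mathrm{Post}_s(j,b)$, for some $b$ with $\ell_s(b)=j$. The proof shows that this is harmless even if $b$ was never played.

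We also allow the weights to be adapted at runtime. Let $k_v=\sum_s k_s$ and fix $K\ge k_v$. A strategy *tracks the rule at $v$* if, at every visit to $v$, it plays $\sum_{s,j}p_{s,j}x_{s,j}$ for some probability vector $p$ with
$$w_{s,j}/K\le p_{s,j}\le K\,w_{s,j}.$$
The vector $p$ may depend on the whole history. Rule (2) is a special case.

**Theorem 5.** *Let $\Lambda$ be conflict-free. Let $\gamma$ be the least positive number of the form $\delta(v,x_{s,j},b)(u)$ with $s\in S(v)$. Every strategy that tracks the rule at $v$ follows $\Lambda$ at $v$ with budget*
$$2|V|\,k_vK^2\kappa/\gamma,$$
*whatever it does at other states. The counters may start at arbitrary natural numbers.*

Theorems 3, 4 and 5 give the implication from (a) to (b) in Theorem 1. Only $\kappa$ depends on ε. Since the initial counter values are arbitrary, the strategy remains ε-optimal after every history.

## 6 Composition of Objectives

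Anand et al. [1] combine objectives by intersecting their templates, which can create conflicts. Theorem 1 tells us when a local solution for the combined objective is guaranteed to exist.

**Corollary 1.** *Let $G$ be a finite concurrent stochastic game graph.*

1. *For every finite conjunction of safety, Büchi and co-Büchi objectives, counting strategies suffice for ε-optimality, for all $\varepsilon>0$, and for almost-sure winning.*
2. *For every ω-regular objective, the same holds in the product of $G$ with any deterministic Rabin automaton for that objective.*

The template in part 1 is computed from the conjunction itself. Outside the quasi-Rabin class, no local solution need exist, however it is computed.

**Theorem 6.** *If $F$ is not quasi-Rabin, there is a five-state deterministic turn-based game with condition $F$ that Player 1 wins surely, but in which no local strategy guarantees a winning probability above $1/2$.*

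An example is $(\Box\Diamond a\to\Box\Diamond b)\wedge(\Box\Diamond a\to\Box\Diamond c)$, with $Z=\emptyset$, $X=\{a,b\}$ and $Y=\{a,c\}$. Each conjunct is a parity objective.

## 7 Mean-Payoff Objectives

Theorem 1 might suggest that objectives with memoryless optimal strategies in turn-based stochastic games always admit local strategies in concurrent games. This is false.

We use a game that goes back to Bewley and Kohlberg [5]. It has states $v_0,v_1$ and absorbing states $s_0,s_1$. A round in $v_i$ or $s_i$ pays $i$ to Player 1. The transitions from $v_i$ are as follows.

| | stay | quit |
|---|---|---|
| stay | $v_i$ | $v_{1-i}$ |
| quit | $v_{1-i}$ | $s_i$ |

Let $\bar r_n$ be the average reward over the first $n$ rounds.

**Theorem 7.** *The mean-payoff value of this game at $v_0$ is $1/2$, for both $\liminf\bar r_n$ and $\limsup\bar r_n$. Every local strategy $\sigma$ satisfies*
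$$\inf_\tau\ \mathbb E_{v_0}^{\sigma,\tau}\big[\limsup_n\bar r_n\big]=0 .$$

To avoid $s_0$, the agent at $v_0$ must quit more and more slowly. Player 2 can then afford to leave $v_1$ much faster, and the agent at $v_0$ cannot tell that he does so.

## A Formal Proofs

### A.1 Derivation of (K2)

Give every vertex its own colour. The induced Muller condition is still quasi-Rabin, since passing from vertex sets to colour sets preserves unions and inclusions.

In the Zielonka tree, the children of a set are its maximal subsets of the opposite winning status. Horn's memory bound [14, Definition 4.1] equals 1 if every winning node has either a single child or only leaves as children.

Suppose a winning node has distinct children $X$ and $Y$, and $X$ is not a leaf. Then $X$ has a winning subset $Z$, and $X\cup Y$ is winning by maximality of $X$. This contradicts Definition 1. ∎

### A.2 Proof of Theorem 2

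**Player 1 has a move.** Suppose a strategy starts at $v$ with the mixed action $x$. Player 2 can answer with any $b$, and then hold Player 1 arbitrarily close to the value of the successor. Hence
$$\mathrm{val}(v)\le\max_x\min_b\sum_u\delta(v,x,b)(u)\,\mathrm{val}(u).$$
So the polytope $Q_\varsigma$ with all signs positive is nonempty. Any of its vertices forms a safe staircase with one step.

**Reduction to parity.** Take a deterministic parity automaton for the objective, with all its states reachable. The objective is prefix-independent, so the automaton accepts the same language from every state. Taking the product of $G$ with it therefore preserves values, drifts and the sets $E_v$. The auxiliary game of the product is $\widehat G$ with the automaton running alongside. We may thus assume that the condition is a parity condition.

Suppose now that Player 1 does not win $\widehat G$ almost surely from every vertex.

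**Step 1: A trap.** By (K1), the least value of a vertex of $\widehat G$ is below 1. Let $\hat\tau$ be a pure memoryless optimal strategy of Player 2. The set of vertices of least value does not contain $\top$. By the optimality equations, it is closed under all moves of Player 1, all random moves, and the moves of $\hat\tau$.

Choose a state in this set, and let $r$ be its value in $G$. Then $r>0$, since otherwise the play would move to $\top$. Let $D$ consist of the states in this set whose value in $G$ is $r$.

For $v\in D$, let $\mathcal U_v$ be the family of all nonempty unions of blocks that $\hat\tau$ chooses at $v$. It is closed under union, and its members are subsets of $D$. Moreover:

**(P)** *If $(U,(J_v)_{v\in U})$ is a component with $U\subseteq D$ and $J_v\in\mathcal U_v$ for all $v\in U$, then $U$ is losing.*

To see this, let Player 1 randomize at each $v\in U$ over the staircases for which $\hat\tau$ chooses a subset of $J_v$. The chosen blocks have union $J_v$. So, starting in $U$, the states visited infinitely often are almost surely exactly those of $U$. As $\hat\tau$ holds Player 1 below 1, the set $U$ is losing.

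**Step 2: Chains of opponent actions.** A *type* is a state $v\in D$ together with an ordering $x_1,\dots,x_{|E_v|}$ of $E_v$. Fix a type. For $B\subseteq\Gamma_2(v)$ put
$$P_j(B)=\bigcup_{i\le j,\ b\in B}\operatorname{supp}\delta(v,x_i,b).$$

Let $B_0=\Gamma_2(v)$, and suppose $B_{j-1}$ is defined. If $j\le|E_v|$ and $d_v(x_j,b)\ge0$ for all $b\in B_{j-1}$, let $B_j$ be the union of all $B\subseteq B_{j-1}$ with $P_j(B)\in\mathcal U_v$. Otherwise stop and put $k=j-1$.

We claim that no $B_j$ is empty. Otherwise, take the first empty one and define $\ell(b)=\min\{i:b\notin B_i\}$. The staircase $(x_1,\dots,x_j;\ell)$ is safe, because $i\le\ell(b)$ implies $b\in B_{i-1}$.

The strategy $\hat\tau$ answers this staircase with a block $P_i(\{b,b'\})\in\mathcal U_v$, where $i=\ell(b)\le\ell(b')$. Both actions lie in $B_{i-1}$, so both lie in $B_i$. This contradicts $\ell(b)=i$ and proves the claim.

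Since $\mathcal U_v$ is closed under union, we obtain
$$B_0\supseteq\dots\supseteq B_k\ne\emptyset,\qquad P_j(B_j)\in\mathcal U_v\quad(1\le j\le k).\tag{3}$$
If $k<|E_v|$, the stopping rule gives an action $b^*\in B_k$ with $d_v(x_{k+1},b^*)<0$. Fix one for each such type.

**Step 3: A response in $G$.** Let $m$ be an upper bound on all $|E_v|$ and $|\Gamma_2(v)|$. Let $c\in(0,1]$ be a lower bound on all nonzero $|d_v(x,b)|$ with $x\in E_v$. Put $\eta=c/(2m)$.

Fix any strategy $\sigma$ of Player 1, an initial state in $D$, and $\theta>0$. Let $T$ be the first time the play is outside $D$. We define the response of Player 2 in the rounds $t<T$.

Let $v=\rho_t$. Choose a polytope $Q_\varsigma$ containing $\sigma(\rho_{\le t})$, and write this mixed action as a convex combination of its vertices. Give weight 0 to the other elements of $E_v$. Sorting by weight gives
$$\sigma(\rho_{\le t})=\sum_i\lambda_ix_i,\qquad\lambda_1\ge\lambda_2\ge\cdots,\qquad\lambda_1\ge1/m,$$
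where $\lambda_i=0$ for $i>|E_v|$. The state and this ordering are the type of the round. They determine $k$, the sets $B_j$, and $b^*$.

Each round also receives a *level*. Let $A_j$ be the sum of the weights $\lambda_j$ over all earlier rounds of the same type and of level $j$. The level of the current round is the least $j\in\{1,\dots,k-1\}$ with
$$\lambda_{j+1}\le\theta\,2^{-A_j}\lambda_j.\tag{4}$$
If there is no such $j$, the level is $k$. A *class* is a pair of a type and a level.

In a round of level $j$, Player 2 plays uniformly on $B_j$, except when $j=k<|E_v|$. In that case he gives probability $c/(4m^2)$ to each action of $B_k\setminus\{b^*\}$. He gives the rest, which is at least $3/4$, to $b^*$.

In all cases his distribution has support $B_j$ and depends only on the class. The class is determined by $\rho_{\le t}$, so this is a strategy. From time $T$ on, he holds the winning probability to at most $\mathrm{val}(\rho_T)+\theta$.

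**Step 4: Leaving $D$ is costly.** Consider a round $t<T$ of level $j$, and condition on $\rho_{\le t}$. Let $q_t$ be the probability of leaving $D$ in this round. Let $\Delta_t$ be the expectation of $\mathrm{val}(\rho_{t+1})-r$.

By (3), the mixed actions $x_1,\dots,x_j$ keep the play in $D$ against every action in $B_j$. Therefore
$$|\Delta_t|\le q_t\le m\lambda_{j+1}.\tag{5}$$
For the same reason, $|d_v(\sigma(\rho_{\le t}),b)|\le m\lambda_{j+1}$ for every $b\in B_j$.

Suppose first that $j=k$ and $\lambda_{k+1}>0$. Then $x_{k+1}\in Q_\varsigma$, which forces $\varsigma(b^*)=-1$. Every $x_i$ of positive weight thus has nonpositive drift against $b^*$. So $d_v(\sigma(\rho_{\le t}),b^*)\le-c\lambda_{k+1}$, and
$$\Delta_t\le-\tfrac34c\lambda_{k+1}+m\cdot\frac{c}{4m^2}\cdot m\lambda_{k+1}=-\tfrac c2\lambda_{k+1}.$$
Together with (5), this gives
$$\Delta_t+\eta q_t\le0\qquad\text{and}\qquad\lambda_{k+1}\le2q_t/c.\tag{6}$$
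Both inequalities also hold if $j=k$ and $\lambda_{k+1}=0$.

Now consider a class with $j<k$. Since $\lambda\le2(1-2^{-\lambda})$ on $[0,1]$, inequality (4) gives
$$\lambda_{j+1}\le2\theta\big(2^{-A_j}-2^{-(A_j+\lambda_j)}\big).$$
The right-hand side telescopes over the rounds of the class. Hence, on every play,
$$\sum_{\text{rounds of the class}}\lambda_{j+1}\le2\theta.\tag{7}$$

By (5), every round has $\Delta_t+\eta q_t\le2m\lambda_{j+1}$. So (6) and (7) bound the partial sums of $\sum_{t<T}(\Delta_t+\eta q_t)$ by $K_0\theta$, where $K_0$ is $4m$ times the number of classes.

We also have $\mathbb E\sum_{t<T}q_t=\Pr(T<\infty)\le1$. By (5), we may therefore exchange sum and expectation:
$$\mathbb E\big[(\mathrm{val}(\rho_T)-r+\eta)\,\mathbf 1_{T<\infty}\big]=\mathbb E\sum_{t<T}(\Delta_t+\eta q_t)\le K_0\theta.\tag{8}$$

**Step 5: Staying in $D$ is losing.** We work on the event $T=\infty$ and discard null sets. Then $\sum_tq_t<\infty$. By (6) and (7), the sum of $\lambda_{j+1}$ over any class of level $j$ is finite.

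Consider a class of level $j$ that occurs infinitely often. Its *index* is the largest $i$ such that the sum of $\lambda_i$ over the class diverges. The weights are sorted and $\lambda_1\ge1/m$. So $1\le i\le j$, and the divergent sums are exactly those of $\lambda_1,\dots,\lambda_i$.

Throughout the class, Player 2 uses one distribution with support $B_j$. The probabilities of moving to $u$ therefore have a divergent sum over the class exactly when $u\in P_i(B_j)$. By (K3), for $v\in\inf(\rho)$, the set $J_v(\rho)$ is the union of these sets $P_i(B_j)$ over the classes at $v$ that occur infinitely often.

We show that each such set lies in a member of $\mathcal U_v$ that is contained in $J_v(\rho)$. If $i=j$, this follows from (3).

If $i<j$, then test (4) failed for $i$ in every round of the class:
$$\lambda_{i+1}>\theta\,2^{-A_i}\lambda_i .$$
Over the class, $\sum\lambda_i$ diverges and $\sum\lambda_{i+1}$ converges. So $A_i$ is unbounded. By the definition of $A_i$, the class of the same type and of level $i$ occurs infinitely often and has index $i$. Hence
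$$P_i(B_j)\subseteq P_i(B_i)\subseteq J_v(\rho),\qquad P_i(B_i)\in\mathcal U_v .$$

It follows that $J_v(\rho)\in\mathcal U_v$ for all $v\in\inf(\rho)$. The set $\inf(\rho)$ with the sets $J_v(\rho)$ is a component, so the play is losing by (P).

**Step 6: Conclusion.** By Step 5 and (8), Player 1 wins with probability at most
$$\mathbb E[\mathrm{val}(\rho_T)\mathbf 1_{T<\infty}]+\theta\le\max\{r-\eta,0\}+(K_0+1)\theta .$$
The constants $\eta$ and $K_0$ depend on neither $\sigma$ nor $\theta$. The initial state therefore has value at most $\max\{r-\eta,0\}<r$, a contradiction. ∎

### A.3 Proof of Theorem 3

By Theorem 2 and (K2), Player 1 has a memoryless strategy that wins $\widehat G$ almost surely from every vertex. Let $S(v)$ be its support at $v$. These staircases are safe.

Take a component $(U,(J_v))$ with admissible sets $J_v$, and with $\mathrm{val}$ constant and positive on $U$. Let Player 2 answer each $s\in S(v)$, for $v\in U$, with a uniformly random block of $s$ contained in $J_v$.

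By admissibility, such blocks exist and together cover $J_v$. None of them leads to $\top$. So a play starting in $U$ almost surely visits exactly the states of $U$ infinitely often. Hence $U$ is winning, and the template is valid.

For a Rabin condition the strategy can be chosen pure, so $|S(v)|=1$. Let $j_1<\dots<j_p$ be the values taken by $\ell$, so that $p\le|\Gamma_2(v)|$. Take the average of $x_1,\dots,x_{j_i}$ as the new $i$-th step, and rename the value $j_i$ of $\ell$ to $i$. This preserves safety and the blocks. ∎

### A.4 Proof of Theorem 4

Let $\beta=\sum_u\beta_u$, and let $g_t=\max\{0,-d_{\rho_t}(\sigma(\rho_{\le t}),b_t)\}$. By (R), $\mathbb E\sum_tg_t\le\beta$.

The process $z(\rho_t)+\sum_{i<t}g_i$ is a nonnegative submartingale with expectation at most $1+\beta$. It therefore converges almost surely. Since $\sum_tg_t$ is almost surely finite, $z(\rho_t)$ converges to a limit $z_\infty$. Bounded convergence gives $\mathbb Ez_\infty\ge z(v)-\beta$.

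Almost surely, $z$ equals $z_\infty$ on $\inf(\rho)$. By (L), the set $\inf(\rho)$ and the sets $J_v(\rho)$ form a component with admissible sets. By validity, the play is winning whenever $z_\infty>0$. Thus
$$\Pr(\mathrm{win})\ge\Pr(z_\infty>0)\ge\mathbb Ez_\infty\ge z(v)-\beta.\qquad∎$$

### A.5 Proof of Theorem 5

All sums over $t$ below range over the rounds with $\rho_t=v$. Let $\mathcal F_t$ be generated by $\rho_0,b_0,\dots,\rho_t,b_t$. The players choose independently, so in these rounds
$$f_t(u):=\Pr(\rho_{t+1}=u\mid\mathcal F_t)=\sum_{s,j}p_{s,j}\,\delta(v,x_{s,j},b_t)(u).$$
Weights and counters are evaluated at time $t$. Note that $w_{s,j}$ is nonincreasing in $j$.

**Condition (R).** Let $e_t=\sum_s\sum_{i>\ell_s(b_t)}w_{s,i}$.

Fix $s$ and put $j=\ell_s(b_t)$. Let $u$ minimize $n_u$ over $\mathrm{Post}_s(j,b_t)$. Then $N_{s,j}\ge n_u$. Some step $i\le j$ can lead to $u$ against $b_t$, so $f_t(u)\ge\gamma w_{s,j}/K$. By (1),
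$$\sum_{i>j}w_{s,i}\le k_s\kappa\,2^{-n_u}w_{s,j}\le\frac{k_sK\kappa}{\gamma}\,2^{-n_u}f_t(u).$$
Summing over $s$ gives $e_t\le(k_vK\kappa/\gamma)\sum_u2^{-n_u}f_t(u)$.

Every move from $v$ to $u$ increases $n_u$ by one. So, for each $u$,
$$\mathbb E\sum_t2^{-n_u}f_t(u)=\mathbb E\sum_t2^{-n_u}\mathbf 1_{\rho_{t+1}=u}\le2 .$$
Consequently,
$$\mathbb E\sum_te_t\le2|V|\,k_vK\kappa/\gamma.\tag{9}$$

By safety, only steps $i>\ell_s(b_t)$ can have negative drift against $b_t$. Their total probability is at most $Ke_t$, and every drift is at least $-1$. Thus (9) gives (R) with the stated budget.

**Condition (L).** We work on the event $v\in\inf(\rho)$ and discard null sets. By (9), $\sum_te_t<\infty$.

Let $s\in S(v)$, and let $b$ be an action played infinitely often at $v$. Define $i(s,b)$ as the largest $i$ with
$$\sum_{t:\ b_t=b}w_{s,i}=\infty .$$
Since $w_{s,1}=1$ and $\sum_te_t<\infty$, we have $1\le i(s,b)\le\ell_s(b)$. The vectors $p$ and $w$ agree up to the factor $K$, so (K3) gives
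$$J_v(\rho)=\bigcup_{s,b}\mathrm{Post}_s(i(s,b),b),$$
where the union ranges over these pairs $(s,b)$.

It suffices to place each of these sets inside a block of $s$ that is contained in $J_v(\rho)$. Write $i=i(s,b)$. If $i=\ell_s(b)$, then $\mathrm{Post}_s(i,b)$ is itself a block.

Suppose $i<\ell_s(b)$. By maximality of $i$, the ratio $w_{s,i+1}/w_{s,i}=\kappa2^{-N_{s,i}}$ is not bounded away from 0. So $N_{s,i}$ is unbounded. By (1), there is an action $b^*$ with $\ell_s(b^*)=i$ such that $n_u\to\infty$ for every $u\in\mathrm{Post}_s(i,b^*)$. This means that $\mathrm{Post}_s(i,b^*)\subseteq J_v(\rho)$. The required block is
$$\mathrm{Post}_s(i,b^*)\cup\mathrm{Post}_s(i,b).\qquad∎$$

### A.6 Proof of Theorem 6

Take $X,Y,Z$ as in Definition 1. The game has uncoloured states $p,q$ and states $s_X,s_Y,s_Z$ with colour sets $X,Y,Z$. At $p$, Player 1 moves to $s_X$ or $q$. At $q$, Player 2 moves to $s_Y$ or $s_Z$. The three coloured states lead back to the initial state $p$.

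Player 1 wins surely by choosing $s_X$ once after each visit to $s_Y$, and $q$ otherwise. The set of colours seen infinitely often is then $X\cup Y$ or $Z$.

Under a local strategy, the view at $p$ consists of her own earlier choices. So the law of her sequence of choices does not depend on $\tau$. Let $\alpha$ be the probability that she chooses $s_X$ infinitely often.

If Player 2 always chooses $s_Z$, the recurring colour set is $X$ with probability $\alpha$. If he always chooses $s_Y$, it is $Y$ with probability at least $1-\alpha$. One of these two strategies defeats her with probability at least $1/2$. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

Assume (a). Take the template of Theorem 3 and use rule (2) at every state. By Theorem 5, we can choose $\kappa$ so that the budgets sum to at most ε. Theorem 4 then gives (b). Clearly (b) implies (c), and Theorem 6 shows that (c) implies (a).

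For the last assertion, let $W$ be the set of states from which Player 1 can win almost surely. Restrict the game to $W$, and to those actions of Player 1 that stay in $W$ against every action of Player 2.

An almost-surely winning strategy remains so after every history that has positive probability against some $\tau$. On such histories it therefore uses only the retained actions. Hence the restricted game is well defined and has value 1 everywhere.

In this game all drifts are 0. Its counting strategy thus follows its template with budget 0, and wins almost surely by Theorem 4. Extend it by arbitrary memoryless choices outside $W$. This proves Theorem 1.

For Corollary 1(1), make every unsafe state absorbing and give it a forbidden colour. The conjunction then asks that certain colours recur and that others do not. If $Z\subseteq X$, and both $Z$ and $X\cup Y$ satisfy this, then so does $X$. So the condition is quasi-Rabin, and Theorem 1 applies. Part 2 is Theorem 1 applied to the product game. ∎

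### A.8 Proof of Theorem 7

**The value.** By Mertens and Neyman [19], a finite stochastic game has a value that Player 1 can guarantee up to any ε > 0 for $\mathbb E[\liminf\bar r_n]$, and Player 2 for $\mathbb E[\limsup\bar r_n]$. Their strategies use only past states and rewards. The value satisfies the one-step minimax equation.

Let $a$ be the value at $v_0$. By symmetry, the value at $v_1$ is $1-a$. So $a$ is the value of the matrix game
$$\begin{pmatrix}a&1-a\\1-a&0\end{pmatrix}.$$
If $a<1/2$, playing the second row with small positive probability guarantees more than $a$. If $a>1/2$, the second column concedes at most $1-a<a$. Hence $a=1/2$.

Now fix a local strategy $\sigma$ and $\varepsilon\in(0,1)$. A *sojourn* is a maximal sequence of consecutive rounds in $v_0$, or in $v_1$. Player 2 will quit in a round drawn uniformly from some window $\{1,\dots,w\}$. He does this by quitting in round $t$ of the sojourn with probability $1/(w-t+1)$.

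**The response in $v_0$.** Let $L_k$ be the length of the $k$-th sojourn in $v_0$. By locality, $L_1,\dots,L_{k-1}$ determine the law of the round $H\in\{1,2,\dots,\infty\}$ of this sojourn in which Player 1 first quits if Player 2 keeps staying.

Let $m_k$ be the least $m$ with $\Pr(H\le m)\ge1/2$. Player 2 uses the window $\{1,\dots,2m_k\}$. If there is no such $m$, put $m_k=\infty$ and let him never quit. Call the sojourn *long* if $L_k\ge m_k$. Conditionally on the past:

- the sojourn ends in $s_0$ with probability at least $1/(4m_k)$;
- it is long with probability at least $1/4$.

The second bound holds because $\Pr(H\ge m_k)\ge1/2$, and Player 2 independently stays until round $m_k$ with probability at least $1/2$.

The law of each sojourn in $v_0$ depends only on the earlier sojourns in $v_0$. Whatever happens in $v_1$, these sojourns are therefore an initial segment of one fixed random process, namely the one in which the play always returns from $v_1$.

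For that process, the first bound gives $\mathbb E\sum_k1/m_k\le4$, where the sum ranges over the sojourns that occur. Fix $k_0$ with
$$\mathbb E\sum_{k\ge k_0}1/m_k\le\varepsilon^2 .$$

**The response in $v_1$.** Every completed long sojourn in $v_0$ with $k\ge k_0$ issues five *tickets* of size $\lceil\varepsilon m_k\rceil$. In the $k$-th sojourn in $v_1$, Player 2 spends the oldest unused ticket and takes its size as the window length. If he has no ticket, he uses the length $\lceil2^k/\varepsilon\rceil$.

A sojourn with window length $w$ lasts at most $w$ rounds. It ends in $s_1$ with probability at most $1/w$. Thus
$$\Pr(\text{reach }s_1)\le\sum_{k\ge1}\varepsilon2^{-k}+\frac5\varepsilon\,\mathbb E\sum_{k\ge k_0}\frac1{m_k}\le6\varepsilon .$$

**The payoff.** Almost surely, the play does not remain in $v_1$ forever. Plays that reach $s_0$, or remain in $v_0$ forever, have mean payoff 0.

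Consider the plays with infinitely many sojourns. Almost surely on this event, $m_k\to\infty$, since $\sum_k1/m_k<\infty$. By the strong law for bounded martingale differences, the long sojourns have lower density at least $1/4$. As each of them from $k_0$ on issues five tickets, Player 2 lacks a ticket only finitely often.

For all large $k$, a long sojourn satisfies $\lceil\varepsilon m_k\rceil\le2\varepsilon m_k\le2\varepsilon L_k$. The first $k$ sojourns in $v_1$ therefore have total length at most
$$O(1)+10\varepsilon\,(L_1+\dots+L_k),$$
where the constant may depend on the play. The $k$-th sojourn in $v_1$ comes after the $k$-th sojourn in $v_0$, so $\limsup_n\bar r_n\le10\varepsilon$ on these plays.

Altogether $\mathbb E[\limsup_n\bar r_n]\le16\varepsilon$. Since ε was arbitrary, the theorem follows. ∎
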